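\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ux}{{\underline x}}
\newcommand{\bj}{{\bar\jmath}}
\newcommand{\D}{\Delta}
\newcommand{\Dx}{{\Delta x}}
\newcommand{\e}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\hc}{\hat c}
\newcommand{\hs}{\hat s}
\newcommand{\hp}{\hat p}
\newcommand{\hr}{\hat r}
\newcommand{\hth}{\hat\theta}

\title{Error estimates for policies, distributions and equilibria of a semi-Lagrangian scheme for stationary Mean Field Games in Macroeconomics}
\author{Claude}
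\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the semi-Lagrangian scheme of Camilli, Tang and Zhou for the stationary Aiyagari and Huggett models with two income states and constant relative risk aversion $\gamma>1$. Interest rates range in a compact interval below the discount rate, and the steps $h$ and $\Dx$ are small but otherwise unrelated. Suppose that high-income agents save at the borrowing limit, as they do at every equilibrium. We prove that the consumption policy converges at the rate $O(h+\Dx)$ in the maximum norm on bounded sets, in spite of its square-root singularity, and that the wealth distribution converges at the same rate in Wasserstein distance. For almost every value of the credit supply or of the productivity, the full equilibrium, including the interest rate, converges at this rate. At a fixed interest rate the order in $\Dx$ is optimal. The Dirac mass at the borrowing limit is less accurate: if $h=O(\Dx)$, it is overestimated by a term of order $\sqrt{\Dx}$, which we compute.
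\end{abstract}

\section{Introduction}
We are concerned with the economies of Huggett \cite{H} and Aiyagari \cite{A}, in the continuous-time Mean Field Game (MFG) form due to Achdou, Han, Lasry, Lions and Moll \cite{AHLLM}. An agent has wealth $x\ge\ux$, earns interest at the rate $r$, and receives an income $y_j$, $j\in\{1,2\}$, which jumps to $y_\bj$, $\bj=3-j$, with intensity $\lambda_j$. The agent maximizes the expected utility of consumption, discounted at the rate $\rho$. The value functions $v_j$ and the wealth distributions $m_j$ solve a Hamilton--Jacobi--Bellman (HJB) system with a state constraint at $\ux$ and a Fokker--Planck--Kolmogorov (FPK) system:
\begin{equation}\label{MFG}
\left\{\begin{aligned}
&(i)&&\rho v_j=\sup_{c>0}\{u(c)+(rx+y_j-c)Dv_j\}+\lambda_j(v_\bj-v_j),\\
&(ii)&&-D(s_jm_j)+\lambda_\bj m_\bj-\lambda_jm_j=0,\qquad \sum_j\int dm_j=1.
\end{aligned}\right.
\end{equation}
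Here $c_j$ is the maximizer in $(i)$ and $s_j=rx+y_j-c_j$ is the saving policy. The measure $m_1$ has an atom of mass $\mu_1$ at $\ux$. Aggregate wealth is $K[m]=\sum_j\int x\,dm_j$, and aggregate labor is $N=(\lambda_2y_1+\lambda_1y_2)/(\lambda_1+\lambda_2)$. One of the following conditions determines $r$.

\textbf{Huggett model:} for a given credit supply $B>\ux$,
\begin{equation}\label{Hug}
K[m]=B.
\end{equation}

\textbf{Aiyagari model:} for a given productivity $A>0$, capital share $\alpha\in(0,1)$ and depreciation rate $\delta$,
\begin{equation}\label{Aiy}
K[m]>0,\qquad r=A\alpha\,(K[m]/N)^{\alpha-1}-\delta .
\end{equation}

Camilli, Tang and Zhou \cite{CTZ} introduced a semi-Lagrangian (SL) scheme for this system, with time step $h$ and space step $\Dx$. Their main result \cite[Theorem 4.9]{CTZ}, obtained by the method of \cite{BS}, is the locally uniform convergence of the discrete value function for fixed $r$ and $\Dx\sim h$. Error estimates for the value function were then proved by Achdou and Tang \cite{AT} for the upwind scheme and by Tang \cite{T} for the SL scheme. These estimates are of first order, hold for $0<r<\rho$ on a bounded grid, and cover a class of recursive utilities. To our knowledge, no error estimate is available for the distribution or the equilibrium computed by either scheme, nor a first-order estimate in the maximum norm for the policy. For models in discrete time, Santos and Vigo-Aguiar \cite{SV} bound the policy error by the square root of their bound for the value, and Kirkby \cite{K} gives conditions under which discretized equilibria converge. The continuous problem is studied in \cite{AHLLM,Ho,AT0}.

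In this paper we estimate the error of every component of the stationary scheme. We work under the assumptions \eqref{assump} below, with $r$ in a compact subset of $(-\infty,\rho)$ and no relation between $h$ and $\Dx$. Our first result is that, if $s_2(\ux)>0$,
\begin{equation}\label{intro}
\max_j\sup_{x\ge\ux}|v_j^\D-v_j|+\max_j\max_{x_i\le R}|\hc_{i,j}-c_j(x_i)|+\cW(m^\D,m)\le C(h+\Dx)
\end{equation}
for small steps (Proposition \ref{value}, Theorems \ref{policy} and \ref{distr}). Here $v^\D$, $\hc$ and $m^\D$ are the discrete value, consumption and distribution, $R$ is a fixed bound on wealth, and $\cW$ is the Wasserstein distance of order one. The bound on the first term only extends the estimate of \cite{T}, for our utility, to the half-line and to $r\le0$. The other two bounds are new. The condition $s_2(\ux)>0$ holds at every equilibrium. Without it we obtain order $1/2$ for the last two terms.

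Our main result, Theorem \ref{main}, concerns the coupled system. Limits of discrete equilibria are equilibria. Each equilibrium at which the market clearing condition is met transversally is approximated, in all its components, at the rate $O(h+\Dx)$. For almost every $B$, or almost every $A$, all equilibria are of this kind.

Finally, for fixed $r$ with $s_2(\ux)>0$, we show that the power of $\Dx$ is optimal for each term in \eqref{intro}. If moreover $h=O(\Dx)$, the computed mass of constrained agents is
\[
\mu_1^\D=\mu_1\Big(1+|\zeta(\tfrac12)|\,\lambda_1\sqrt{\Dx/(2\nu)}\Big)+O(\Dx^{3/4}),
\]
where $\zeta$ is the Riemann zeta function and $\nu$ is defined by $s_1(x)\sim-\sqrt{2\nu(x-\ux)}$ as $x\to\ux$.

There are two obstacles to first order. The HJB equation controls the policy error only after multiplication by the drift, so half an order is lost where the drift vanishes. We recover it by working with the signed square root of the excess of the Hamiltonian over its minimum. Next, the drift is only one-sided Lipschitz, and for such drifts the general order of upwind-type schemes in Wasserstein distance is $1/2$ \cite{DLV}. We use the Poisson equation, as Mattingly, Stuart and Tretyakov \cite{MST} do for diffusions, and we observe that the derivative of its solution vanishes at $\ux$ at the rate needed to cancel the singularity of $s_1'$. We treat the scheme with exact maximization, which is the one analyzed in \cite{CTZ}. We do not treat transition dynamics.

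Section 2 contains the properties of the continuous solution that we need. Section 3 recalls the scheme and describes its structure. The error estimates are proved in Section 4. Section 5 deals with their optimality and with the Dirac mass.

\section{Constrained viscosity solution: structure of the optimal policies}
We assume throughout that
\begin{equation}\label{assump}
\begin{gathered}
\rho,\lambda_1,\lambda_2>0,\qquad 0<y_1<y_2,\qquad \ux\le0,\qquad a_*:=\rho\ux+y_1>0,\\
u(c)=\frac{c^{1-\gamma}}{1-\gamma}\ \text{ with }\gamma>1,\qquad r\in J,\ \text{ a compact interval in }(-\infty,\rho).
\end{gathered}
\end{equation}
We write
\[
X=[\ux,\infty),\quad \xi=x-\ux,\quad \omega(x)=\frac1{1+\xi},\quad z_j(x)=rx+y_j,\quad a_j=z_j(\ux)\ge a_*,\quad \kappa=\frac{\rho-r}{\gamma},
\]
and we fix any $R\ge\ux+1+\max_{r\in J}a_2/\kappa$. Some statements require the condition
\begin{equation}\label{S}
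s_2(\ux)\ge\sigma>0. \tag{S}
\end{equation}
Constants $C$, the symbol $O(\cdot)$ and the meaning of ``small'' depend only on the data in \eqref{assump}, on $J$ and on $R$, and also on $\sigma$ when \eqref{S} is assumed. The steps $h$ and $\Dx$ are always small.

The HJB system reads
\begin{equation}\label{HJB}
\rho v_j+\lambda_j(v_j-v_\bj)=H_j(x,Dv_j),\qquad H_j(x,p)=z_j(x)p-\frac{\gamma}{\gamma-1}p^{1-1/\gamma}\quad(p\ge0),
\end{equation}
with $H_j=+\infty$ for $p<0$. A constrained viscosity solution is a subsolution in $X$ and a supersolution in $(\ux,\infty)$. There is at most one bounded such solution \cite[Theorem 2.4]{CTZ}, and it is the value function of the agent \cite[Theorem 1.6]{Ho}. Its $C^1$ regularity is known \cite{Ho,AT0}. We need in addition the concavity of $c_j$ and a lower bound on its slope, and we obtain all these properties by discretizing time.

\subsection{The dynamic programming operator}
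Let $b_j=(1-\rho h)(1-\lambda_jh)$ and $\ell_j=(1-\rho h)\lambda_j$. For a bounded pair $W=(W_1,W_2)$ on $X$, set
\begin{equation}\label{T}
(TW)_j(x)=\sup_{0<c\le z_j(x)+\xi/h}\big\{hu(c)+b_jW_j\big(x+h(z_j(x)-c)\big)\big\}+h\ell_jW_\bj(x).
\end{equation}
The operator $T$ is monotone. Since $b_j+h\ell_j=1-\rho h$, it is a contraction with factor $1-\rho h$ in the supremum norm. Let $L=2u'(a_*)$, and let $\cK$ be the set of pairs of concave, nondecreasing, $L$-Lipschitz functions on $X$ with values in $[u(a_*)/\rho,0]$. This set is compact for locally uniform convergence. By concavity, the one-sided derivatives of its elements are at most $C\omega(x)$.

For $W\in\cK$ the maximizer $\hc_j(x)$ in \eqref{T} is unique. We put
\[
\hs_j=z_j-\hc_j,\qquad \hp_j=u'(\hc_j),\qquad Y_j(x)=x+h\hs_j(x).
\]
We denote by $\partial W_j$ the superdifferential, with $\partial W_j(\ux)=[D^+W_j(\ux),\infty)$, and by $D^\pm$ the right and left derivatives.

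\begin{lemma}\label{step}
Let $W\in\cK$. Then $TW\in\cK$, the functions $\hc_j$ and $Y_j$ are continuous and nondecreasing, $\hp_j\le L$, and
\begin{equation}\label{foc}
\hp_j(x)\in b_j\,\partial W_j(Y_j(x)),\qquad D^\pm(TW)_j=(1+rh)\hp_j+h\ell_jD^\pm W_\bj .
\end{equation}
\end{lemma}
\begin{proof}
The supremum in \eqref{T} is a sup-convolution of two concave functions, evaluated at $h\hc_j+Y_j=(1+rh)x+hy_j$. It is therefore concave, and \eqref{foc} consists of the optimality condition and the envelope formula. By the optimality condition, $\hc_j$ and $Y_j$ cannot vary in opposite directions. As $h\hc_j+Y_j$ is affine and increasing, both are nondecreasing and continuous.

We have $\hp_j\le b_jL$. This follows from \eqref{foc} if $Y_j>\ux$, and from $\hc_j\ge a_*$ and $b_j\ge1/2$ if $Y_j=\ux$. Hence $0\le D^\pm(TW)_j\le(1-\rho h)(1+r^+h)L\le L$. Finally $TW\le0$, and the choice $c=a_*$ gives $TW\ge u(a_*)/\rho$.
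\end{proof}

The next lemma will show that the SL scheme is an $O(h)$ perturbation of an upwind scheme, however many cells a characteristic crosses in one step.

\begin{lemma}\label{contact}
Let $W\in\cK$ satisfy $W\le TW$, with equality at a point $x$. Fix $j$, and write $\hs=\hs_j(x)$, $\hp=\hp_j(x)$ and $P^\pm=D^\pm W_j(x)$, where $P^-$ is considered only if $x>\ux$. Then
\begin{gather}
P^+\le(1+rh)\hp+Ch\,\omega(x),\qquad P^-\ge(1+rh)\hp,\label{N1}\\
|\hp-P^+|\le Ch\ \text{ if }\hs>0,\qquad |\hp-P^-|\le Ch\ \text{ if }\hs<0,\label{N2}\\
\rho W_j(x)+\ell_j(W_j-W_\bj)(x)=H_j(x,\hp)+\varrho,\qquad 0\le\varrho\le Ch\min\{1,|\hs|\}.\label{N3}
\end{gather}
\end{lemma}
\begin{proof}
At a contact point, $P^+\le D^+(TW)_j$ and $P^-\ge D^-(TW)_j$, so \eqref{foc} gives \eqref{N1}. By the optimality condition, $\hp\le b_jP^+$ if $\hs>0$ and $\hp\ge b_jP^-$ if $\hs<0$. Together with \eqref{N1}, this gives \eqref{N2}.

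Since $1-b_j=h(\rho+\ell_j)$ and $H_j(x,\hp)=u(\hc_j)+\hs\hp$, the identity in \eqref{N3} holds with
\[
\varrho=b_j\frac{W_j(x+h\hs)-W_j(x)}{h}-\hs\hp .
\]
By concavity, $0\le\varrho\le\hs\,(b_jP^\pm-\hp)$, where the sign is that of $\hs$. If $\hs>0$, then \eqref{N1} gives $\varrho\le Ch\omega\hs$, and $\omega\hs\le\omega z_j\le C$. If $\hs<0$, then \eqref{N1} gives $\varrho\le Ch|\hs|\hp$ and $\hp\le C\omega$, so that $|\hs|\hp\le|z_j|\hp+\hp^{1-1/\gamma}\le C$.
\end{proof}

\subsection{The consumption and saving policies}
In discrete time, the concavity of consumption goes back to Carroll and Kimball \cite{CK}. Step 2 below adapts the usual induction, see for instance \cite{MaST}.

\begin{proposition}\label{concave}
The system \eqref{HJB} has a bounded constrained viscosity solution $v$. It belongs to $\cK\cap C^1(X)^2$, it satisfies \eqref{HJB} at every point of $X$, and $p_j:=Dv_j>0$. The function $c_j=p_j^{-1/\gamma}$ is concave, $c_j'\ge r+\kappa$ a.e., and $s_j(\ux)\ge0$.
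\end{proposition}
\begin{proof}
\emph{Step 1: the limit $h\to0$.} Let $W^h\in\cK$ be the fixed point of $T$. By \eqref{foc}, both functions $W_j^h-h\ell_jW^h_\bj$ are $C^1$, hence so is $W^h$. By \eqref{N1}, $|DW_j^h-\hp_j|\le Ch$. Take a sequence $h\to0$ along which $W^h\to v\in\cK$ locally uniformly and $DW_j^h(\ux)$ converges. Denote this last limit by $D^-v_j(\ux)$. It is at least $D^+v_j(\ux)$, by concavity, and at least $u'(a_j)$, because $\hc_j(\ux)\le a_j$.

Let $x\in X$ and $q\in[D^+v_j(x),D^-v_j(x)]$. By concavity and the intermediate value theorem, there are points $x^h\to x$ with $DW^h_j(x^h)\to q$. Then \eqref{N3} gives $\rho v_j(x)+\lambda_j(v_j-v_\bj)(x)=H_j(x,q)$. Since $H_j(x,\cdot)$ is strictly convex, the interval is a single point. Thus $v$ is a $C^1$ solution with $p_j(\ux)\ge u'(a_j)$, that is, $s_j(\ux)\ge0$. It follows that $H_j(\ux,\cdot)$ is nondecreasing on $[p_j(\ux),\infty)$, which gives the subsolution property at $\ux$.

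\emph{Step 2: concavity and slope.} Let $W\in\cK$ be $C^1$, with $\psi_j=(DW_j)^{-1/\gamma}$ finite and concave. Then $\hc_j(x)$ is the largest $c$ for which
\[
y:=x+h(z_j(x)-c)\ge\ux\qquad\text{and}\qquad c\le b_j^{-1/\gamma}\psi_j(y).
\]
These conditions define a convex set of pairs $(x,c)$, so $\hc_j$ is concave. The function
\[
(D(TW)_j)^{-1/\gamma}=\big((1+rh)\hc_j^{-\gamma}+h\ell_j\psi_\bj^{-\gamma}\big)^{-1/\gamma}
\]
is a concave increasing function of $(\hc_j,\psi_\bj)$, so it is concave too.

Suppose in addition that $\psi_1,\psi_2\ge k\xi$, where $0<k<r+\kappa$. Then
$\hc_j\ge b_j^{-1/\gamma}k(Y_j-\ux)\ge b_j^{-1/\gamma}k\big((1+rh)\xi-h\hc_j\big)$. Solving for $\hc_j$, we get
\[
(k\xi)^\gamma D(TW)_j\le(1+rh)^{1-\gamma}\big(b_j^{1/\gamma}+hk\big)^\gamma+h\ell_j=1+\gamma(k-r-\kappa)h+O(h^2).
\]
This is at most $1$ when $h$ is small in terms of $k$. So $T$ preserves both properties.

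We iterate $T$ from $W_j(x)=-\int_x^\infty(k(y-\ux)+k_0)^{-\gamma}dy$, which is in $\cK$ for large $k_0$, and then let $h\to0$. Derivatives of concave functions converge wherever the limit is differentiable. Hence $c_j$ is concave, with values in $(0,\infty]$, and $c_j\ge k\xi$. It is finite near $\ux$, hence everywhere. A concave function above $k\xi$ has slope at least $k$, and we let $k\to r+\kappa$. If $r+\kappa\le0$, we start from any $k>0$ and propagate only the concavity; the slope bound then follows from $c_j'\ge0$.
\end{proof}

The square-root law in (iii) below is due to \cite[Proposition 1]{AHLLM}. We include a proof because we need a remainder and uniformity in $r$.

\begin{proposition}\label{struct}
Let $\nu_j=\frac{c_j}{\gamma}\big(\rho-r+\lambda_j(1-p_\bj/p_j)\big)$.
\begin{itemize}
\item[(i)] $s_j'\le-\kappa$ and $s_jc_j'=-\nu_j$ a.e. in $X$.
\item[(ii)] On $[\ux,R]$, $1/C\le c_j\le C$, and $s_j,c_j,p_j$ are $\frac12$-H\"older continuous with constant $C$.
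\item[(iii)] $s_1(\ux)=0$ and $\nu:=\nu_1(\ux)\ge\kappa a_1$. On $(\ux,R]$,
\[
(s_1^2)'=2\nu+O(\sqrt\xi),\qquad \sqrt\xi/C\le-s_1\le C\sqrt\xi,\qquad |s_1'|\le C/\sqrt\xi .
\]
\item[(iv)] $s_2$ has exactly one zero $\bar x$, and $\bar x\le R-1$. Under \eqref{S}, $c_2$ is Lipschitz with constant $C$ and $p_1(\ux)-p_2(\ux)\ge1/C$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The first claim restates $c_j'\ge r+\kappa$. Being concave, $c_j$ is locally Lipschitz in $(\ux,\infty)$. Differentiating \eqref{HJB} gives $(\rho-r)p_j+\lambda_j(p_j-p_\bj)=s_jp_j'$, which is the second claim.

(ii) We have $c_j\ge L^{-1/\gamma}$, $0\le s_j(\ux)\le a_j$, and
\begin{equation}\label{s2}
(s_j^2)'=2(rs_j+\nu_j)\le C(1+|s_j|)\quad\text{on }(\ux,R].
\end{equation}
By Gronwall's lemma, $s_j$ and $c_j$ are bounded. So $\nu_j$ is bounded and $s_j^2$ is Lipschitz. Since $s_j$ is continuous and monotone, it is $\frac12$-H\"older, and so are $c_j$ and $p_j$.

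(iii) Choose $j$ with $p_j(\ux)\ge p_\bj(\ux)$. Then $\nu_j(\ux)\ge\kappa c_j(\ux)>0$. By (i), $s_j<0$ to the right of $\ux$, so $s_j(\ux)=0$. If $j=2$, we get $a_2=c_2(\ux)\le c_1(\ux)\le a_1$, which is false. Thus $j=1$. The estimates follow from the identity in \eqref{s2}, from (ii), and from the monotonicity of $s_1$.

(iv) The first claim follows from (i) and $0\le s_2(\ux)\le a_2$. Under \eqref{S}, concavity gives $0\le c_2'\le c_2'(\ux+)=-\nu_2(\ux)/s_2(\ux)\le C$. In particular $\nu_2(\ux)\le0$, that is, $\lambda_2(p_1-p_2)(\ux)\ge(\rho-r)p_2(\ux)$.
\end{proof}

\subsection{The invariant measure}
By Proposition \ref{struct}, the equation $\dot x=s_j(x)$ defines a forward flow $\Phi_j^t$ on $X$ which contracts distances by the factor $e^{-\kappa t}$. It leaves $[\ux,\bar x]$ and $[\ux,R]$ invariant, and each trajectory enters $[\ux,R]$ in finite time. Let $\mathsf P_t$ be the semigroup of the optimal wealth--income process, which follows $\Phi_j^t$ between income jumps.

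Couple two copies of this process by letting their incomes evolve independently until they meet, and together afterwards. The meeting time has an exponential tail, and the wealths then approach each other at the rate $\kappa$. So there is a unique invariant probability $m=(m_1,m_2)$, it is carried by $[\ux,\bar x]$, and for Lipschitz $f=(f_1,f_2)$ we have $\mathsf P_tf\to m(f):=\sum_j\int f_j\,dm_j$ exponentially fast, uniformly on $[\ux,R]$ (see also \cite[Theorem 1.7]{Ho}). This measure is the stationary distribution in \eqref{MFG}$(ii)$. It satisfies
\[
\sum_j\int\big(s_j\phi_j'+\lambda_j(\phi_\bj-\phi_j)\big)dm_j=0\qquad\text{for all }\phi\in C^1(X)^2 .
\]
In particular $m_j(X)=\lambda_\bj/(\lambda_1+\lambda_2)$. Let $F_j(x)=m_j([\ux,x])$ and $\mu_1=F_1(\ux)$. Taking $\phi_\bj=0$ and integrating by parts, we obtain
\begin{equation}\label{flux}
s_j\,dm_j=(\lambda_\bj F_\bj-\lambda_jF_j)\,dx\quad\text{on }X.
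\end{equation}
If $m'$ is another pair with the same masses and with distribution functions $F_j'$, we set
\[
\cW(m',m)=\sum_j\int_X|F'_j-F_j|\,dx=\sup\{m'(f)-m(f):\ f_1,f_2\text{ are $1$-Lipschitz}\}.
\]

\begin{lemma}\label{poisson}
Let $f_1,f_2$ be $1$-Lipschitz. There are $\kappa^{-1}$-Lipschitz functions $\phi_1,\phi_2$ on $[\ux,R]$ such that, almost everywhere,
\[
s_j\phi_j'=g_j:=m(f)-f_j+\lambda_j(\phi_j-\phi_\bj),\qquad |\phi_1'|\le C\sqrt\xi .
\]
\end{lemma}
\begin{proof}
Set $\phi=\int_0^\infty(\mathsf P_tf-m(f))\,dt$. Each component of $\mathsf P_tf$ is $e^{-\kappa t}$-Lipschitz, so $\phi_j$ is $\kappa^{-1}$-Lipschitz. As $t\to0$,
\[
\phi_j(x)+t\,(m(f)-f_j(x))+o(t)=(\mathsf P_t\phi)_j(x)=(1-\lambda_jt)\,\phi_j(\Phi_j^tx)+\lambda_jt\,\phi_\bj(x)+o(t).
\]
Hence $(\phi_j(\Phi^t_jx)-\phi_j(x))/t\to g_j(x)$ for every $x$. This gives the equation. It also gives $g_1(\ux)=0$, because $\Phi_1^t$ fixes $\ux$. Since $g_1$ is Lipschitz, $|\phi_1'|\le C\xi/|s_1|\le C\sqrt\xi$.
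\end{proof}

\section{The semi-Lagrangian scheme}
We recall the scheme of \cite{CTZ}. Let $\D=(h,\Dx)$, $\xi_i=i\Dx$ and $x_i=\ux+\xi_i$ for $i\ge0$. Let $\beta_i$ be the hat functions of this grid, and let $I[\phi]=\sum_i\phi(x_i)\beta_i$.

\subsection{The discrete Hamilton--Jacobi--Bellman equation}
The discrete HJB equation is
\begin{equation}\label{SL}
V_{i,j}=(T\,I[V])_j(x_i),\qquad i\ge0,\ j=1,2.
\end{equation}
The map $I\circ T$ is a monotone contraction which preserves $\cK$. So \eqref{SL} has a unique bounded solution, and $v^\D:=I[V]\in\cK$. By concavity, $v^\D=I[Tv^\D]\le Tv^\D$, with equality at the nodes. Thus \emph{Lemma \ref{contact} applies to $W=v^\D$ at every node}. From now on $\hc_j,\hs_j,\hp_j,Y_j$ refer to $W=v^\D$, and $\hc_{i,j}=\hc_j(x_i)$, and so on.

\begin{lemma}\label{cell}
Let $P_j$ be the slope of $v^\D_j$ on a cell $[x_i,x_{i+1}]$.
\begin{itemize}
\item[(i)] On this cell, $\rho v_j^\D+\lambda_j(v_j^\D-v_\bj^\D)\ge H_j(x,P_j)-C(h+\Dx)$.
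\item[(ii)] If $\hs_{i,j}\,\hs_{i+1,j}<0$, then $|\hs_{i,j}|+|\hs_{i+1,j}|\le|r|\Dx$.
\item[(iii)] If $P_j\ge P_\bj$, then $\hs_{i,j}\le0$ and $\hs_{i+1,j}<0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{N1}, $P_j=(1+rh)q+q'$ with $q\in[\hp_{i+1,j},\hp_{i,j}]$ and $0\le q'\le Ch\omega$. Since $q\le C\omega$ and the nonlinear part of $H_j$ is decreasing, $H_j(x,P_j)\le H_j(x,q)+Ch$. By convexity, $H_j(x,q)\le\max_{k=i,i+1}H_j(x_k,\hp_{k,j})+C\Dx$. We conclude by \eqref{N3} and the Lipschitz bound on $v^\D$.

(ii) Since $\hc_j$ is nondecreasing, $\hs_{i+1,j}-\hs_{i,j}\le r\Dx$. This settles the case $\hs_{i,j}<0$. If $\hs_{i,j}>0$, then $x_i<Y_j(x_i)\le Y_j(x_{i+1})<x_{i+1}$. By \eqref{foc}, $\hc_{i,j}=\hc_{i+1,j}$, so $\hs_{i,j}-\hs_{i+1,j}=-r\Dx$.

(iii) Let $\langle\hp_j\rangle>0$ be the mean of $\hp_j$ on the cell. Integrating \eqref{foc} gives $P_j=(1+rh)\langle\hp_j\rangle+h\ell_jP_\bj$. Hence $P_j>0$ and
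\begin{equation}\label{mean}
\frac{\langle\hp_j\rangle}{b_jP_j}\ge\frac{1-h\ell_j}{(1+rh)b_j}=1+(\rho-r)h+O(h^2).
\end{equation}
Let $U$ be the set of points of the cell where $\hp_j>b_jP_j$. It is nonempty by \eqref{mean}, and $Y_j\le x_i$ on $U$ by \eqref{foc}. As $Y_j$ is nondecreasing, $\hs_{i,j}\le0$.

Suppose that $\hs_{i+1,j}\ge0$. Then $u'(z_j(x_{i+1}))\le\hp_{i+1,j}\le b_jP_j$. So each $x\in U$ satisfies
\[
z_j(x)+(x-x_i)/h\le\hc_j(x)<z_j(x_{i+1}).
\]
This forces $r>0$ and $x-x_i<rh\Dx$. It also gives $\hp_j(x)\le u'(z_j(x_i))\le(1+C\Dx)b_jP_j$, since $z_j(x_i)\ge a_*$. Therefore $\langle\hp_j\rangle\le(1+Ch\Dx)b_jP_j$, which contradicts \eqref{mean} for small $\D$.
\end{proof}

\subsection{The approximate Fokker--Planck equation}
We write the dual scheme in terms of the masses $m^\D_{i,j}$, which are denoted by $G^\D_{i,j}\Dx$ in \cite{CTZ}:
\begin{equation}\label{FP}
m^\D_{i,j}=(1-\lambda_jh)\sum_k\beta_i(Y_j(x_k))\,m^\D_{k,j}+\lambda_\bj h\,m^\D_{i,\bj},\qquad m^\D_{i,j}\ge0,\qquad\sum_{i,j}m^\D_{i,j}=1.
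\end{equation}
We set $m_j^\D=\sum_im^\D_{i,j}\delta_{x_i}$. Summing over $i$ shows that $m^\D_j(X)=m_j(X)$.

\begin{proposition}\label{uniq}
The system \eqref{FP} has at most one solution. If $\hs_{n,1},\hs_{n,2}\le0$ for some $n$, it has a solution carried by $\{x_0,\dots,x_n\}$.
\end{proposition}
\begin{proof}
The solutions are the invariant laws of a Markov chain. From $(x_k,j)$, this chain goes to $(x_k,\bj)$ with probability $\lambda_jh$, and to $(x_i,j)$ with probability $(1-\lambda_jh)\beta_i(Y_j(x_k))$. By Lemma \ref{cell}(iii), at each node $x_k>\ux$ one of the two types has negative saving. So $(\ux,1)$ can be reached from every state, which gives uniqueness. Under the last assumption, the finite set $\{x_0,\dots,x_n\}\times\{1,2\}$ is closed, because $Y_j$ is nondecreasing.
\end{proof}

Theorem \ref{policy} will show that, for small $\D$, the last assumption holds at the last node of $[\ux,R]$.

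\subsection{The approximate equilibrium system}
Let $K(r)=K[m]$ and $K^\D(r)=K[m^\D]$, both computed with the rate $r$. The conditions \eqref{Hug} and \eqref{Aiy} take the form $Z(r)=Z_0$, where
\[
Z=K,\quad Z_0=B\quad\text{(Huggett)},\qquad\quad Z(r)=\frac{r+\delta}{\alpha}\Big(\frac{K(r)^+}{N}\Big)^{1-\alpha},\quad Z_0=A\quad\text{(Aiyagari)}.
\]
We define $Z^\D$ in the same way from $K^\D$.

\begin{definition}
An equilibrium is a rate $r^*<\rho$ with $Z(r^*)=Z_0$. It is regular if $Z'(r^*)$ exists and is not zero. A discrete equilibrium is a rate $r^\D\in J$ with $Z^\D(r^\D)=Z_0$.
\end{definition}

At an equilibrium of either model, $K(r^*)>\ux$. Hence $\bar x>\ux$, which means that $s_2(\ux)>0$.

\section{The convergence analysis}
The discrete and continuous equilibrium rates will differ. We therefore compare the continuous solution at a rate $r\in J$ with the discrete solution at a rate $\hr\in J$, and we assume that
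\[
\e=h+\Dx+|r-\hr|
\]
is small. Condition \eqref{S} refers to the rate $r$. The results of Section 3 are applied with $\hr$, and we write $\hat z_j(x)=\hr x+y_j$. Changing $r$ into $\hr$ changes $H_j(x,p)$ by $(\hr-r)xp$. This is $O(\e)$ when $p\le C\omega(x)$, as is the case for all the slopes below.

\subsection{The value function}
As in \cite{AT}, the regularity of $v$ makes it unnecessary to double the variables.

\begin{proposition}\label{value}
We have $|v^\D_j-v_j|\le C\e$ on $X$, for $j=1,2$.
\end{proposition}
\begin{proof}
By concavity, $I[v_j](y)\le v_j(x_i)+p_j(x_i)(y-x_i)$ for all $y\in X$. Using $p_j\le C\omega$ and \eqref{HJB}, we get
\[
(T\,I[v])_j(x_i)\le b_jv_j(x_i)+h\ell_jv_\bj(x_i)+hH_j(x_i,b_jp_j(x_i))+Ch\e\le v_j(x_i)+Ch\e .
\]
Since $I\circ T$ is a monotone contraction with factor $1-\rho h$, it follows that $v^\D\le I[v]+C\e\le v+C\e$.

For the other inequality, let $\eta>0$ and let $(x,j)$ maximize $v_j-v_j^\D-\eta\log(1+\xi)$. If $x>\ux$, the concave function $v_j^\D$ is touched from below at $x$ by a $C^1$ function. So it is differentiable at $x$, with slope $P=p_j(x)-\eta\omega(x)$. If $x=\ux$, its slope satisfies $P\ge p_j(\ux)-\eta$, and $H_j(\ux,\cdot)$ is nondecreasing on $[p_j(\ux),\infty)$. In both cases $H_j(x,P)\ge H_j(x,p_j(x))-C\eta$. We subtract Lemma \ref{cell}(i) from \eqref{HJB}. The coupling term is nonnegative by the choice of $j$, so $\rho(v_j-v_j^\D)(x)\le C(\e+\eta)$. We conclude by letting $\eta\to0$.
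\end{proof}

\subsection{The consumption policy}
\begin{theorem}\label{policy}
For small $\e$, both discrete saving policies are negative at the last node of $[\ux,R]$, and
\begin{equation}\label{half}
|\hc_{i,j}-c_j(x_i)|\le\frac{C\e}{|s_j(x_i)|+\sqrt\e}\qquad\text{for }x_i\le R,\ j=1,2.
\end{equation}
If \eqref{S} holds, then
\begin{equation}\label{one}
|\hc_{i,j}-c_j(x_i)|\le C\e\qquad\text{for }x_i\le R,\ j=1,2.
\end{equation}
\end{theorem}
\begin{proof}
All nodes in this proof lie in $[\ux,R]$. Note that Proposition \ref{struct} also holds with $R+1$ in place of $R$. By concavity and Proposition \ref{value},
\[
D^+v_j^\D(x_i)\ge v_j^\D(R+1)-v_j^\D(R)\ge1/C.
\]
So \eqref{N1} gives $1/C\le\hp_{i,j}\le L$. The error
\[
e_{i,j}=\hp_{i,j}-p_j(x_i)
\]
is therefore comparable to $\hc_{i,j}-c_j(x_i)$ in absolute value. We drop the index $j$ when it is fixed.

\emph{Step 1: proof of \eqref{half}.} At the last node $x_n$, we bound $D^-v^\D(x_n)$ by the slope of the chord over $[x_n-\e^{2/3},x_n]$. By \eqref{N1}, Proposition \ref{value} and the H\"older continuity of $p$, we get $\hp_n\le p(x_n)+C\e^{1/3}$. Since $s(R)\le-\kappa$, it follows that $\hs_n<0$.

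Let $s_i=s(x_i)$ and $t_i=z(x_i)-\hc_i=\hs_i+O(\e)$. By \eqref{HJB}, \eqref{N3} and Proposition \ref{value},
\begin{equation}\label{int}
\int_{s_i}^{t_i}t\,|u''(z(x_i)-t)|\,dt=H(x_i,\hp_i)-H(x_i,p(x_i))=O(\e).
\end{equation}
On the interval of integration, $|u''|$ lies between $1/C$ and $C$. Splitting the integral at $0$ if necessary, we find
\begin{equation}\label{sq}
s_i^2\le C(t_i^2+\e),\qquad t_i^2\le C(s_i^2+\e),\qquad\text{and}\qquad|t_i^2-s_i^2|\le C\e\ \text{ if }t_is_i\ge0 .
\end{equation}
Fix $M$ so large that $|s_i|\ge M\sqrt\e$ implies $|t_i|\ge2\sqrt\e$. At such a node, $\hs_i$ has the sign of $t_i$ and $|\hs_i|\ge\sqrt\e$. By Lemma \ref{cell}(ii), this sign is the same at two consecutive such nodes.

As $s$ is decreasing, the nodes with $s_i\ge M\sqrt\e$ form an initial segment, and $\hs_0\ge0$. The nodes with $s_i\le-M\sqrt\e$ form a final segment, and $\hs_n<0$. So $t_is_i>0$ on both segments, and \eqref{sq} gives $|t_i-s_i|\le C\e/|s_i|$ there. At the other nodes it gives $|t_i-s_i|\le C\sqrt\e$. This proves \eqref{half}.

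\emph{Step 2: a change of unknown.} Assume \eqref{S}. It remains to treat $j=1$ near $\ux$ and $j=2$ near $\bar x$. For $z,c>0$, let
\[
\Theta(z,c)=(z-c)\,k(z,c),\qquad k(z,c)=\Big(\int_0^1(1-t)\,|u''(c+t(z-c))|\,dt\Big)^{1/2}.
\]
By Taylor's formula, $\Theta^2=u(c)+(z-c)u'(c)-u(z)$. The function $\Theta$ is smooth, and $\partial_c\Theta=u''(c)/(2k)<0$. Put $\theta_j(x)=\Theta(z_j(x),c_j(x))$ where $z_j(x)>0$. By Proposition \ref{struct}, we can fix $\eta\in(0,1/2)$, with $\eta\ge1/C$, such that:
\begin{itemize}
\item on $[\ux,\ux+2\eta]$, the functions $s_2$, $z_1$ and $p_1-p_2$ are at least $1/C$;
\item on $I_2:=[\bar x-\eta,\bar x+\eta]$, $z_2\ge1/C$ and $\theta_2$ is Lipschitz and decreasing.
\end{itemize}
For the second point, note that $z_2(\bar x)=c_2(\bar x)$ and that $\theta_2'=ks_2'+O(|s_2|)$, because $c_2$ is Lipschitz. Let $I_1=[\ux,\ux+\eta]$. On $I_j$ define
\[
Q_j=\rho v_j+\lambda_j(v_j-v_\bj)-u(z_j),\qquad \hat Q_j=\rho v^\D_j+\ell_j(v^\D_j-v^\D_\bj)-u(\hat z_j).
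\]
By \eqref{HJB}, $Q_j=\theta_j^2$. By \eqref{N3}, $\hat Q_j(x_i)=\Theta(\hat z_j(x_i),\hc_{i,j})^2+\varrho$, with $0\le\varrho\le Ch|\hs_{i,j}|$. Dropping $j$, we set for $x_i\in I_j$
\[
\theta_i=\theta(x_i),\qquad \hth_i=\operatorname{sgn}(\hs_i)\,\hat Q(x_i)^{1/2},\qquad \Gamma_i=\hth_i^2-\theta_i^2=(\hat Q-Q)(x_i).
\]
Since $|\Theta(\hat z(x_i),\hc_i)|\ge|\hs_i|/C$, the bound on $\varrho$ gives $\hth_i=\Theta(\hat z(x_i),\hc_i)+O(h)$. Hence
\begin{equation}\label{theta}
\hth_i-\theta_i=k_ie_i+O(\e),\qquad 1/C\le k_i\le C .
\end{equation}
We shall also use that, almost everywhere on $I_j$,
\begin{equation}\label{DQ}
D(\hat Q_j-Q_j)=(\rho+\lambda_j)(Dv_j^\D-p_j)-\lambda_j(Dv_\bj^\D-p_\bj)+O(\e),
\end{equation}
and that, by \eqref{N1}, on each cell $(x_i,x_{i+1})$ and for both $j$,
\begin{equation}\label{slope}
|Dv_j^\D-p_j|\le|e_{i,j}|+|e_{i+1,j}|+p_j(x_i)-p_j(x_{i+1})+Ch .
\end{equation}

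\emph{Step 3: the low type on $I_1$.} By \eqref{half} and \eqref{slope}, $Dv_1^\D>Dv_2^\D$ on the cells which meet $I_1$. Lemma \ref{cell}(iii) and the constraint $\hs_{0,1}\ge0$ give
\begin{equation}\label{signs}
\hs_{0,1}=0,\qquad \hs_{i,1}<0\quad\text{for }\ux<x_i\le\ux+\eta .
\end{equation}
So \eqref{one} holds at $x_0$, and $\Gamma_0=0$. On $I_1$, \eqref{half} gives $|e_{i,j}|\le C\e/(\sqrt{\xi_i}+\sqrt\e)$ for both $j$. We integrate \eqref{DQ} from $\ux$ to a node $x_n\in I_1$, $n\ge1$, and use \eqref{slope}. The increments of $p_j$ telescope, and we obtain
\[
|\Gamma_n|\le C\sum_{i=0}^n\frac{\e\,\Dx}{\sqrt{\xi_i}+\sqrt\e}+C\Dx\sum_j\big(p_j(\ux)-p_j(x_n)\big)+C\e\xi_n\le C\e\sqrt{\xi_n}.
\]
Both $\hth_n$ and $\theta_n$ are negative, and $|\theta_n|\ge\sqrt{\xi_n}/C$. Thus $|\hth_n-\theta_n|\le|\Gamma_n|/|\theta_n|\le C\e$, and \eqref{theta} gives \eqref{one}. For $j=1$, the nodes outside $I_1$ are covered by \eqref{half}.

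\emph{Step 4: the high type on $I_2$.} On $I_2$ both $p_1$ and $p_2$ are Lipschitz, and $Dv_1^\D-p_1=O(\e)$. If $P$ is the slope of $v_2^\D$ on a cell $[x_i,x_{i+1}]\subset I_2$, then \eqref{DQ} gives
\begin{equation}\label{incr}
\Gamma_{i+1}-\Gamma_i=\Dx\big[(\rho+\lambda_2)(P-p_2(x_k))+O(\e)\big],\qquad k\in\{i,i+1\}.
\end{equation}
Let $E=\hth_n-\theta_n$ be the maximum of $\hth_i-\theta_i$ over the nodes of $I_2$. Suppose that $E\ge M\e$, with $M$ large. By \eqref{half} and \eqref{theta}, $|x_n-\bar x|<\eta/2$, so $x_{n\pm1}\in I_2$. Moreover $e_n\ge E/C$ and $\Gamma_n=E(2\theta_n+E)$.

Assume first that $\hth_n>0$ and $\hth_{n+1}\ge0$. By \eqref{N2}, the slope to the right of $x_n$ is $\hp_n+O(h)$, so \eqref{incr} gives $\Gamma_{n+1}>\Gamma_n$. But $0\le\hth_{n+1}\le\theta_{n+1}+E$ and $\theta$ is decreasing, so
\[
\Gamma_{n+1}\le E(2\theta_{n+1}+E)\le\Gamma_n,
\]
a contradiction.

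Otherwise, either $\hth_n\le0$, or $\hs_n>0>\hs_{n+1}$. In the second case $\hs_n\le C\Dx$ by Lemma \ref{cell}(ii), so $\hth_n^2\le C(\hs_n^2+h\hs_n)\le C\e\Dx$. In both cases, the number $t=\theta_{n-1}+E=\hth_n+O(\Dx)$ satisfies $(t^+)^2\le C\e\Dx$. Since $\hth_{n-1}\le t$, we have $\hth_{n-1}^2\ge t^2-(t^+)^2$. Therefore
\[
\Gamma_{n-1}\ge E(2\theta_{n-1}+E)-C\e\Dx\ge\Gamma_n-C\e\Dx .
\]
By \eqref{N1}, the slope to the left of $x_n$ is at least $\hp_n-Ch$. So \eqref{incr} gives $\Gamma_n-\Gamma_{n-1}\ge\Dx\,(E/C-C\e)$. This is again a contradiction for large $M$.

We have proved that $\hth_i-\theta_i\le C\e$ on $I_2$. For the lower bound, reverse the order of the nodes and change the signs of $\theta,\hth,\hs,\hp,p_2$ and of the slopes. This exchanges $P^+$ with $-P^-$. It preserves every property used above, namely the monotonicity of $\theta$, the inequalities $P^+-Ch\le\hp\le P^-+Ch$, \eqref{N2}, Lemma \ref{cell}(ii), \eqref{half}, \eqref{theta} and \eqref{incr}. Hence $|\hth_i-\theta_i|\le C\e$, and \eqref{theta} gives \eqref{one} on $I_2$. The remaining nodes are covered by \eqref{half}.
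\end{proof}

\subsection{The wealth distribution}
\begin{theorem}\label{distr}
For small $\e$, the system \eqref{FP} has exactly one solution. It is carried by $[\ux,R]$, and
\[
|K^\D(\hr)-K(r)|\le\cW(m^\D,m)\le C\sqrt\e .
\]
If \eqref{S} holds, then $\cW(m^\D,m)\le C\e$.
\end{theorem}
\begin{proof}
Existence, uniqueness and the claim on the support follow from Proposition \ref{uniq} and Theorem \ref{policy}. Let $f,\phi,g$ be as in Lemma \ref{poisson}. We multiply \eqref{FP} by $\phi_j(x_i)$, sum over $i$ and $j$, and use the definition of $g_j$. This gives
\begin{equation}\label{dual}
m^\D(f)-m(f)=\sum_{i,j}m^\D_{i,j}\Big[(1-\lambda_jh)\frac{I[\phi_j](x_i+h\hs_{i,j})-\phi_j(x_i)}{h}-g_j(x_i)\Big].
\end{equation}
The slopes of $I[\phi_j]$ are cell averages of $\phi_j'$. So the difference quotient is a weighted average of $\hs_{i,j}\phi_j'(y)$ over points $y\in[\ux,R]$ with $|y-x_i|\le h|\hs_{i,j}|+\Dx\le C\e$. It is bounded, so dropping the factor $1-\lambda_jh$ costs $O(h)$. For almost every such $y$,
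\[
\hs_{i,j}\phi_j'(y)-g_j(x_i)=\big(\hs_{i,j}-s_j(x_i)\big)\phi_j'(y)+\big(s_j(x_i)-s_j(y)\big)\phi_j'(y)+\big(g_j(y)-g_j(x_i)\big).
\]
The third term is $O(\e)$, since $g_j$ is Lipschitz. The first two are $O(\sqrt\e)$, by \eqref{half} and the H\"older continuity of $s_j$.

Under \eqref{S}, the first term is $O(\e)$ by \eqref{one}. For $j=2$ the second term is $O(\e)$, because $s_2$ is Lipschitz. For $j=1$, Proposition \ref{struct}(iii) and Lemma \ref{poisson} give
\[
|s_1(x_i)-s_1(y)|\,|\phi_1'(y)|\le C\big|\sqrt{\xi_i}-\sqrt{y-\ux}\big|\sqrt{y-\ux}\le C|x_i-y|\le C\e .
\]
We conclude by taking the supremum over $f$ in \eqref{dual}.
\end{proof}

\begin{corollary}\label{lip}
The functions $K$ and $r\mapsto s_2(\ux)$ are continuous on $(-\infty,\rho)$, and $K$ is locally Lipschitz on the open set where $s_2(\ux)>0$. For each small $\D$, the function $K^\D$ is continuous on $J$.
\end{corollary}
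\begin{proof}
We apply Theorems \ref{policy} and \ref{distr} to the pairs $(r,\hr)$ and $(\hr,\hr)$, and let $\D\to0$. This gives the first two claims, since $J$ is arbitrary.

Now fix $\D$ and let $r_k\to r$ in $J$. The set $\cK$ is compact and \eqref{SL} passes to the limit, so the functions $v^\D$ converge, by uniqueness. The maximizers are unique, so they converge too. Any limit of the measures $m^\D$, which are carried by a fixed finite set, then solves \eqref{FP}. We conclude by Proposition \ref{uniq}.
\end{proof}

\subsection{The equilibrium}
We come to the main result. Given a discrete equilibrium $r^\D$ and an equilibrium $r^*$, let
\[
\mathcal E(r^\D,r^*)=|r^\D-r^*|+\max_j\sup_X|v_j^\D-v_j|+\max_j\max_{x_i\le R}|\hc_{i,j}-c_j(x_i)|+\cW(m^\D,m),
\]
where the discrete objects are computed at $r^\D$ and the continuous ones at $r^*$.

\begin{theorem}\label{main}
Assume \eqref{assump}, and consider the Huggett model with $B>\ux$ or the Aiyagari model with $A>0$. No relation between $h$ and $\Dx$ is required.
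\begin{itemize}
\item[(i)] Let $r^\D\in J$ be discrete equilibria along a sequence $\D\to0$. Each limit point $r^*$ is an equilibrium, and $\mathcal E(r^\D,r^*)\to0$ along the corresponding subsequence.
\item[(ii)] Let $r^*$ be a regular equilibrium in the interior of $J$. There are a neighborhood $U$ of $r^*$ and constants $C_*,\e_*>0$ such that, if $h+\Dx\le\e_*$, then $U$ contains a discrete equilibrium, and every discrete equilibrium $r^\D\in U$ satisfies
\begin{equation}\label{rate}
\mathcal E(r^\D,r^*)\le C_*(h+\Dx).
\end{equation}
\item[(iii)] Fix the other data. For Lebesgue almost every $B>\ux$, respectively $A>0$, all equilibria are regular and only finitely many lie in $J$. Moreover, there are $C_*,\e_*>0$ such that, if $h+\Dx\le\e_*$, each discrete equilibrium satisfies \eqref{rate} with some equilibrium in $J$, and each equilibrium in $J$ satisfies \eqref{rate} with some discrete equilibrium.
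\end{itemize}
\end{theorem}
\begin{proof}
(i) By Theorem \ref{distr} with $\hr=r$, $Z^\D\to Z$ uniformly on $J$. As $Z$ is continuous, $Z(r^*)=Z_0$. We then apply Proposition \ref{value} and Theorems \ref{policy} and \ref{distr} with $(r,\hr)=(r^*,r^\D)$.

(ii) At $r^*$ we have $s_2(\ux)>0$, and also $K>0$ in the Aiyagari model. By Corollary \ref{lip}, these inequalities hold uniformly on a closed interval $U\subset J$ centered at $r^*$. Theorem \ref{distr} gives $|Z^\D-Z|\le C_*(h+\Dx)$ on $U$. After shrinking $U$, we may assume that
\[
|Z(r)-Z_0|\ge\tfrac12|Z'(r^*)|\,|r-r^*|\quad\text{on }U,
\]
and that $Z-Z_0$ has opposite signs at the ends of $U$. For small $\D$, so does the continuous function $Z^\D-Z_0$, which therefore vanishes in $U$. Each zero $r^\D\in U$ satisfies
\[
\tfrac12|Z'(r^*)|\,|r^\D-r^*|\le|Z(r^\D)-Z^\D(r^\D)|\le C_*(h+\Dx).
\]
The estimates of this section, with $(r,\hr)=(r^*,r^\D)$, now give \eqref{rate} with a larger $C_*$.

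(iii) All equilibria lie in the open set $\mathcal O=\{K>\ux\}$, respectively $\mathcal O=\{K>0\}$. On this set $Z$ is locally Lipschitz, by Corollary \ref{lip}. The points of $\mathcal O$ where $Z'$ does not exist form a null set, whose image under $Z$ is therefore null. The image of $\{Z'=0\}$ is null as well, by the one-dimensional Sard lemma. Since $Z$ does not depend on $Z_0$, for almost every $Z_0$ all equilibria are regular and none is an endpoint of $J$. The equilibria in $J$ then form a compact set of isolated points, hence a finite set. By (i), for small $\D$ every discrete equilibrium lies in one of the neighborhoods given by (ii). The claim follows from (ii).
\end{proof}

\section{Accuracy of the scheme: optimal orders and the Dirac mass}
In this section $\hr=r$ is fixed and $s_2(\ux)>0$. We keep the notation of the proof of Theorem \ref{policy}, and we decrease $\eta$ when needed. Let
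\[
\tau(x)=\int_\ux^x\frac{dy}{|s_1(y)|}<\infty
\]
be the time in which a low-income agent reaches $\ux$. By invariance, $\mu_1\ge m_1(X)e^{-\lambda_1\tau(R)}>0$. By \eqref{flux}, $F_1$ is locally Lipschitz on $(\ux,\infty)$, and $F_2$ is Lipschitz on $[\ux,\ux+2\eta]$ with $F_2(\ux)=0$. The density of $m_2$ tends to $\lambda_1\mu_1/s_2(\ux)>0$ at $\ux$.

\begin{proposition}\label{lower}
For small $\D$, we have $\cW(m^\D,m)\ge\Dx/C$, and both
\[
E_v=\max_j\max_{x_i\le R}|V_{i,j}-v_j(x_i)|\qquad\text{and}\qquad E_c=\max_j\max_{x_i\le R}|\hc_{i,j}-c_j(x_i)|
\]
are at least $\Dx/C-Ch$. So all three errors are exactly of order $\Dx$ when $h/\Dx$ is a small constant.
\end{proposition}
\begin{proof}
For the first claim, take $f_1=0$ and let $f_2$ be the distance to the grid. Then $m^\D(f)=0$ and $m(f)\ge\Dx/C$.

Let $w_j=v_j^\D-v_j$. By \eqref{HJB} and \eqref{N3}, at each node
\[
\rho w_j+\lambda_j(w_j-w_\bj)=H_j(x_i,\hp_{i,j})-H_j(x_i,p_j(x_i))+O(h).
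\]
Evaluating this where $|w_j(x_i)|=E_v$ gives $E_v\le C(E_c+h)$. So it suffices to bound $E_v$ from below.

On $[\ux+\eta/2,\ux+\eta]$, both $s_1$ and $\hs_{i,1}$ are at most $-1/C$. By the identity in \eqref{int} and by \eqref{N2}, $D^-v_1^\D(x_i)=p_1(x_i)+O(E_v+h)$ there. Also $p_1'\le-1/C$ there, because $c_1'=\nu_1/|s_1|$ and $\nu>0$. Summing over the cells $[x_{i-1},x_i]$ contained in this interval, we get
\[
C(E_v+h)\ge\sum_i\Dx\big(D^-v_1^\D(x_i)-p_1(x_i)\big)\ge\sum_i\int_{x_{i-1}}^{x_i}\big(p_1(y)-p_1(x_i)\big)dy-2E_v\ge\frac{\Dx}{C}-2E_v.\qedhere
\]
\end{proof}

In \cite{CTZ,AT}, the mass of constrained agents is approximated by $\mu_1^\D=m^\D_{0,1}$. This approximation converges, but its order is exactly $1/2$.

\begin{theorem}\label{dirac}
Let $s_2(\ux)>0$, and let $h\le\Lambda\Dx$ for some fixed $\Lambda$. Then, as $\Dx\to0$,
\[
\mu_1^\D=\mu_1(1+\chi)+O(\Dx^{3/4}),\qquad \chi=|\zeta(\tfrac12)|\,\lambda_1\sqrt{\frac{\Dx}{2\nu}},
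\]
where $\zeta(\frac12)=-1.4603\ldots$ and the remainder also depends on $\Lambda$.
\end{theorem}
\begin{proof}
We write $\mu_1^\D$ and $\mu_1$ by variation of constants and compare the two formulas. Let $F_j^\D(x)=m_j^\D([\ux,x])$. Take $\eta$ so small that \eqref{signs} holds and $h|\hs_{i,1}|\le\Dx$ at all nodes of $[\ux,\ux+2\eta]$. For $\ux<x_i\le\ux+\eta$, summing \eqref{FP} over the nodes below $x_i$ gives
\[
F_1^\D(x_i)=(1+d_i)F_1^\D(x_{i-1})-\frac{\lambda_2}{\lambda_1}d_iF_2^\D(x_{i-1}),\qquad d_i=\frac{\lambda_1\Dx}{(1-\lambda_1h)|\hs_{i,1}|}.
\]
Let $\Pi_i=\prod_{k=1}^i(1+d_k)$. Solving this recursion, and solving \eqref{flux} with $j=1$, we obtain for $\ux<x_n\le\ux+\eta$
\begin{align}
\mu_1^\D&=\frac{F_1^\D(x_n)}{\Pi_n}+\frac{\lambda_2}{\lambda_1}\sum_{i=1}^n\frac{d_i}{\Pi_i}F_2^\D(x_{i-1}),\label{mud}\\
\mu_1&=F_1(x_n)e^{-\lambda_1\tau(x_n)}+\lambda_2\int_\ux^{x_n}\frac{e^{-\lambda_1\tau}}{|s_1|}F_2\,dy.\label{muc}
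\end{align}

\emph{The weights.} By \eqref{one} and Proposition \ref{struct}(iii), both $d_k$ and $\log(1+d_k)$ are equal to $\lambda_1\Dx/|s_1(x_k)|+O(\Dx/k)$. By the same proposition, the function $1/|s_1|-(2\nu\xi)^{-1/2}$ is bounded and its derivative is $O(1/\xi)$. Its Riemann sums therefore have error $O(\Dx|\log\Dx|)$. For the singular part we use the classical expansion $\sum_{k=1}^ik^{-1/2}=2\sqrt i+\zeta(\frac12)+O(i^{-1/2})$. We find
\begin{equation}\label{Pi}
\log\Pi_i=\lambda_1\tau(x_i)-\chi+O\big(\Dx|\log\Dx|+\Dx/\sqrt{\xi_i}\big).
\end{equation}

\emph{The first terms.} By Theorem \ref{distr}, $\int|F_j^\D-F_j|\,dx\le C\Dx$. Since $F_1^\D$ is constant on each cell and $F_1$ is Lipschitz away from $\ux$, there is a node $x_n\in[\ux+\eta/2,\ux+\eta]$ with $|F_1^\D(x_n)-F_1(x_n)|\le C\Dx$. We fix this $n$. By \eqref{Pi}, the first term of \eqref{mud} is $e^\chi$ times the first term of \eqref{muc}, up to $O(\Dx|\log\Dx|)$.

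\emph{The second terms.} We have $F_2\le C\xi$, and $F_2^\D$ is nondecreasing. Averaging over $\sqrt\Dx\le\xi\le2\sqrt\Dx$ shows that $F_2^\D\le C\sqrt\Dx$ for $\xi\le\sqrt\Dx$. Splitting the next integral at $\xi=\sqrt\Dx$, we get
\[
\int_\ux^{x_n}\frac{|F_2^\D-F_2|}{\sqrt\xi}\,dy\le C\sqrt\Dx\,\Dx^{1/4}+C\Dx^{-1/4}\Dx\le C\Dx^{3/4}.
\]
The sum in \eqref{mud} equals $\sum_i\int_{x_{i-1}}^{x_i}\frac{d_i}{\Pi_i\Dx}F_2^\D\,dy$, and the weight is at most $C/\sqrt\xi$. So replacing $F_2^\D$ by $F_2$ costs $O(\Dx^{3/4})$. For $i\ge2$ and $y\in[x_{i-1},x_i]$, \eqref{Pi} gives
\[
\frac{d_i}{\Pi_i\Dx}=e^\chi\,\frac{\lambda_1e^{-\lambda_1\tau(y)}}{|s_1(y)|}\Big(1+O\Big(\Dx|\log\Dx|+\frac{\Dx}{y-\ux}\Big)\Big).
\]
Since $F_2/|s_1|\le C\sqrt\xi$, the error here contributes $O(\Dx|\log\Dx|)$, and the first cell contributes $O(\Dx^{3/2})$.

Altogether $\mu_1^\D=e^\chi\mu_1+O(\Dx^{3/4})$, and $e^\chi=1+\chi+O(\Dx)$.
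\end{proof}

\begin{remark}
In computations the grid is cut at some node $x_n$, where a second state constraint is imposed. Suppose that $x_n$ is the last node of $[\ux,R]$. By Theorem \ref{policy} and the monotonicity of $Y_j$, all the points $Y_j(x_i)$, $i\le n$, lie in $[\ux,x_n]$. So the restrictions of $V$ and $m^\D$ solve the truncated scheme, and our results apply to it unchanged.
\end{remark}

\begin{remark}
Our constants do not deteriorate as $h/\Dx\to0$. Let $h\to0$ with $\Dx$ fixed. By Lemma \ref{contact} and \eqref{FP}, any limit of $(V,\hc,m^\D)$ on $[\ux,R]$ solves the upwind finite difference scheme of \cite{AHLLM} and its transposed FPK equation. The estimates of Proposition \ref{value} and of Theorems \ref{policy}, \ref{distr} and \ref{dirac} hold for this limit, with $h=0$.
\end{remark}

\end{document}
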